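\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Distortion of Random Survivors via Quota Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ items are to be allocated, using only rankings, to agents whose quotas sum to $m$. The agents have independent, non-negative, additive valuations, and each agent's favorite bundle is uniformly distributed. Caragiannis, Gkatzelis, and Homrighausen proved that their Random Survivors mechanism has the optimal distortion of $e/(e-1)$ in this setting. We give a short proof of their theorem that uses no integrals, derivatives, or series. It rests on one observation: moving a unit of quota from any agent to a new agent never raises an existing agent's chance of receiving a given favorite item. The worst case is therefore one-to-one matching, where the answer follows from symmetry. This yields the slightly sharper bound $1/(1-(1-1/m)^m)$, which is the best possible guarantee in terms of $m$. We also note that, in the same setting, a contention resolution rule of Feige and Vondr\'ak gives a one-pass mechanism, with a non-uniform random agent order, whose distortion is optimal for every quota vector.
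\end{abstract}

\section{Introduction}

In a $\bb$-matching problem, $m$ items are divided among $n$ agents, and agent $i$ may receive at most $b_i$ of them, where $\sum_i b_i=m$. An \emph{ordinal} mechanism sees how each agent ranks the items but not how much she values them. Its \emph{distortion} is the factor of social welfare that it may lose as a result.

\citet{CGH26} studied this loss when the agents draw their valuations independently from distributions that the mechanism does not know. They require only that the set of agent $i$'s top $b_i$ items, her \emph{favorites}, be uniformly distributed. Their Random Survivors (RS) mechanism discards each agent $i$ with probability $(b_i-1)/(3m)$, and then gives each item to a random remaining agent who has it as a favorite. Their main theorem states that RS has distortion at most $e/(e-1)$, a constant that no ordinal mechanism can improve.

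The mechanism is simple, but its analysis is not. The probability of winning an item is written as the integral of a product, and the integral is estimated through five auxiliary statements. The final bound is the same as in the easy case where all quotas equal $1$. This suggests the following question:

\begin{center}
\emph{Is there a direct reason why one-to-one matching is the worst case for RS?}
\end{center}

\subsection{Our Results}

All of our results concern the model just described, which is defined in Section~\ref{sec:prelim}. Throughout, we write
\[
\rho_m=1-\left(1-\frac1m\right)^m>1-\frac1e .
\]

\paragraph{A simple proof of the optimal bound (Section~\ref{sec:distortion}).}
We show that RS, exactly as originally defined, has distortion at most $1/\rho_m<e/(e-1)$ for every quota vector. The proof has a single technical step (Lemma~\ref{lem:split}): if one unit of quota is split off from an agent and handed to a new agent, then nobody's probability of winning a given favorite item goes up. Splitting a rival is a calculation with two coin flips. Splitting the agent herself requires only a bound on her expected number of rivals. Repeated splitting ends at a one-to-one instance, where the probability is $\rho_m$. We also include a short proof of the matching lower bound.

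\paragraph{Distortion gap (Section~\ref{sec:gap}).}
\citet{CGH26} also give a mechanism whose distortion is within a factor of $1.0765$ of the optimum for each quota vector. They ask whether a simple, preferably one-pass, mechanism can attain the optimum itself. We observe that the rule of \citet{FV10} does so. This observation is not used in the analysis of RS.

\subsection{Related Work}

Distortion was introduced by \citet{PR06}; see \citet{AFSV21} for a survey. The model, mechanism RS, and the reduction to the probability of winning a single item (our Lemma~\ref{lem:welfare}) are due to \citet{CGH26}. Their proof also contains, in integral form, a comparison between a rival of quota $b$ and $b$ rivals of quota $1$. We make this comparison one unit at a time, which reduces it to a few lines of algebra. We then apply the same operation to the agent herself, which replaces the analytic estimate that ends their proof.

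Allocating one item among independent requesters is the basic problem of \emph{contention resolution} \citep{CVZ14}. The rules of \citet{FV10} and \citet{LS18} serve each requester with probability at least $1-1/e$ and have short analyses. Either one yields \emph{some} mechanism with distortion $e/(e-1)$, but neither implies the theorem about RS.

Two works analyze rules of the same form as RS. \citet{BGMMS21} retain a requester with a probability that depends only on her request probability $x$. They use splitting arguments and reduce to a worst case in which all requesters are small, and our proof shares this strategy. Their convexity condition covers retention probabilities $1-\alpha x$ for $\alpha\geq 1/2$, whereas RS has slope $1/3$. The shortest analysis we know for a rule of this form is that of \citet[Section~3.1]{DLN26}, for retention probability $1-x/e$. They pass to an integral, compare each rival with a Poisson variable using integration by parts and a Taylor estimate, and finish with a one-variable exponential inequality. The constant $1/3$ also appears in their comparison. Our argument needs none of these analytic steps.

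\section{Preliminaries}\label{sec:prelim}

There are $n$ agents and $m$ items. The quota vector $\bb=(b_1,\dots,b_n)$ consists of positive integers with sum $m$. A \emph{matching} gives the agents disjoint bundles, of size at most $b_i$ for agent $i$; items may remain unassigned. Agent $i$ has a value $v_{ig}\geq0$ for each item $g$, and values are additive. The \emph{social welfare} of a matching is the total value that the agents receive, and $\OPT$ denotes its maximum over all matchings.

The agents draw their value vectors independently of one another, agent $i$ from a distribution $F_i$. Each agent ranks the items by decreasing value, breaking ties uniformly at random. The first $b_i$ items in agent $i$'s ranking form her set $T_i$ of \emph{favorites}. We assume that every $F_i$ is \emph{unbiased-favorites} (UF), meaning that $T_i$ is uniform over the sets of $b_i$ items. In particular, any fixed item belongs to $T_i$ with probability $b_i/m$. One agent's values for different items may be correlated.

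An \emph{ordinal mechanism} $\M$ maps the quotas and the rankings to a possibly random matching, whose social welfare we denote by $\SW$. Its distortion is
\[
\dist(\M,\bb)=\sup_{F_1,\dots,F_n}\frac{\E[\OPT]}{\E[\SW]},
\qquad
\dist(\M)=\sup_{\bb}\,\dist(\M,\bb),
\]
where the first supremum ranges over UF distributions. The \emph{distortion gap} of $\M$ is the supremum over $\bb$ of $\dist(\M,\bb)/\inf_{\M'}\dist(\M',\bb)$.

\section{Tight Distortion Bounds}\label{sec:distortion}

We first show that no guarantee better than $1/\rho_m$ is possible for $m$ items, and then that RS meets this guarantee. The two proofs are independent.

\subsection{The Lower Bound}

We use sparse Bernoulli values, as in Theorem~1 of \citet{CGH26}. Making them sparser shortens the calculation.

\begin{theorem}\label{thm:lower}
Let $n=m$, let all quotas be $1$, and let the values be i.i.d., equal to $1$ with probability $\delta\in(0,1/m^2)$ and to $0$ otherwise. Every ordinal mechanism, even one that knows $\delta$, satisfies
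\[
\E[\OPT]\geq\frac{1-m^2\delta}{\rho_m+m\delta}\cdot\E[\SW].
\]
The factor tends to $1/\rho_m$ as $\delta\to0$. For $\delta=m^{-3}$, it tends to $e/(e-1)$ as $m\to\infty$.
\end{theorem}

\begin{proof}
By symmetry, an agent's ranking is uniform and independent of how many items she values at $1$. Hence, given all rankings, her top item has expected value at most $m\delta$, and each other item has expected value at most $(m\delta)^2$. The number of agents who get their top item is at most the number of distinct top items, whose expectation is $m\rho_m$. Thus
\[
\E[\SW]\leq m\rho_m\cdot m\delta+m\cdot(m\delta)^2=m^2\delta\,(\rho_m+m\delta).
\]
On the other hand, $\E[\OPT]$ is at least the probability that exactly one value equals $1$, which is $m^2\delta(1-\delta)^{m^2-1}\geq m^2\delta\,(1-m^2\delta)$.
\end{proof}

\subsection{The Analysis of Random Survivors}

For a quota $k\in\{1,\dots,m\}$, let
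\[
p(k)=1-\frac{k-1}{3m}
\qquad\text{and}\qquad
a(k)=\frac km\cdot p(k)=\frac km-\frac{k(k-1)}{3m^2}.
\]
Mechanism RS has two steps.
\begin{enumerate}
\item Each agent $j$ independently \emph{survives} with probability $p(b_j)$. She \emph{contends} for item $g$ if she survives and $g\in T_j$.
\item Each item that has a contender is given to one of its contenders, chosen uniformly at random.
\end{enumerate}
Agents receive only favorites, so the outcome is a matching.

Condition on the values and the ranking of agent $i$, and fix $g\in T_i$. The other agents contend for $g$ independently, agent $j$ with probability $a(b_j)\leq b_j/m$. Let $X_j$ be the indicator of this event. Then agent $i$ receives $g$ with probability
\begin{equation}\label{eq:q}
q_i(\bb)=p(b_i)\cdot\E\left[\frac1R\right],
\qquad\text{where}\quad R=1+\sum_{j\neq i}X_j .
\end{equation}
This probability depends on the quotas alone.

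\paragraph{Warm-up: unit quotas.}
Suppose that $\bb=\mathbf 1$, so that there are $m$ agents and all of them survive. Each has a given item as her favorite with probability $1/m$, and by symmetry all the $q_i(\mathbf 1)$ are equal. The item is therefore allocated with probability $m\cdot\frac1m\cdot q_i(\mathbf 1)$. It is allocated exactly when it is somebody's favorite, so
\begin{equation}\label{eq:unit}
q_i(\mathbf 1)=1-\left(1-\frac1m\right)^m=\rho_m .
\end{equation}

\paragraph{General quotas.}
We now prove Theorem~6 of \citet{CGH26}, with the constant sharpened to $1/\rho_m$.

\begin{theorem}\label{thm:main}
For every quota vector with sum $m$ and all independent UF distributions, RS gives each agent each of her favorites with probability at least $\rho_m$, conditioned on her values and ranking. Consequently, $\dist(\mathrm{RS},\bb)\leq1/\rho_m<e/(e-1)$.
\end{theorem}

The passage from probabilities to distortion is immediate.

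\begin{lemma}\label{lem:welfare}
Suppose that, for all UF distributions, $\M$ gives each agent each of her favorites with probability at least $\rho$, conditioned on her values and ranking. Then $\dist(\M,\bb)\leq1/\rho$.
\end{lemma}

\begin{proof}
No bundle of at most $b_i$ items is worth more to agent $i$ than $T_i$. By linearity of expectation, $\E[\SW]\geq\rho\cdot\E\big[\sum_i\sum_{g\in T_i}v_{ig}\big]\geq\rho\cdot\E[\OPT]$.
\end{proof}

The next lemma reduces every quota vector to the warm-up.

\begin{lemma}[Splitting]\label{lem:split}
Obtain $\bb'$ from $\bb$ by lowering the quota of some agent $j$ from $k+1\geq2$ to $k$ and adding a new agent of quota $1$. Then $q_i(\bb)\geq q_i(\bb')$ for every agent $i$ of $\bb$.
\end{lemma}

\begin{proof}
The split does not change $m$, so it does not change the functions $p$ and $a$. Let $Y$ indicate that the new agent contends; its mean is $a(1)=1/m$. We will use the identity
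\begin{equation}\label{eq:step}
\frac1{r+x}=\frac1r-\frac{x}{r(r+1)}\qquad\text{for } r\geq1 \text{ and } x\in\{0,1\}.
\end{equation}

\emph{Case 1: a rival is split ($j\neq i$).}
Condition on $r=1+\sum_{\ell\neq i,j}X_\ell$, where $\ell$ ranges over the agents of $\bb$. The split does not affect this quantity. By~\eqref{eq:step}, the conditional expectation of $1/R$ before the split is
\[
\frac1r-\frac{a(k+1)}{r(r+1)} .
\]
After the split, $R=r+X+Y$, where $X$ is an independent indicator with mean $a(k)$. Checking the three values of $X+Y$ shows that
\[
\frac1{r+X+Y}=\frac1r-\frac{1}{r(r+1)}\left(X+Y-\frac{2XY}{r+2}\right).
\]
Since $r\geq1$ and $\E[XY]\leq k/m^2$, the expression in parentheses has expectation at least
\[
a(k)+\frac1m-\frac{2k}{3m^2}=a(k+1).
\]
So $\E[1/R]$ does not increase, and the factor $p(b_i)$ in~\eqref{eq:q} stays the same.

\emph{Case 2: the agent herself is split ($j=i$).}
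Let $R$ be as in~\eqref{eq:q} for $\bb$, and let $c=3p(k)-1=2-\frac{k-1}m$. Using $p(k+1)=p(k)-\frac1{3m}$ and~\eqref{eq:step}, we get
\begin{align*}
q_i(\bb)-q_i(\bb')
&=p(k+1)\,\E\left[\frac1R\right]-p(k)\,\E\left[\frac1{R+Y}\right]
=\frac{p(k)}m\,\E\left[\frac1{R(R+1)}\right]-\frac1{3m}\,\E\left[\frac1R\right]\\
&=\frac1{3m}\,\E\left[\frac{c-R}{R(R+1)}\right]
\geq\frac1{3m}\cdot\frac{c-\E[R]}{c(c+1)}\geq0 .
\end{align*}
The first inequality holds outcome by outcome: replacing $R(R+1)$ by $c(c+1)$ enlarges the denominator when $c-R$ is positive and shrinks it when $c-R$ is negative. The second holds because the other quotas sum to $m-k-1$, so $\E[R]\leq1+\frac{m-k-1}m\leq c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After $m-n$ splits, all quotas equal $1$. Lemma~\ref{lem:split} and~\eqref{eq:unit} give $q_i(\bb)\geq q_i(\mathbf 1)=\rho_m$ for every agent $i$. Lemma~\ref{lem:welfare} now gives the bound on the distortion.
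\end{proof}

\section{Closing the Distortion Gap}\label{sec:gap}

Let $x_j=b_j/m$ and $\rho(\bb)=1-\prod_j(1-x_j)$, and consider the following one-pass mechanism $\M^\circ$. Choose one agent to go last, picking agent $j$ with probability $x_j$, and order the others uniformly at random. Each agent in turn takes all of her favorites that are still available.

On each item, this is the fair contention resolution rule of \citet[Section~1.2]{FV10}. The upper bound below is their guarantee, and the calculation we use also appears in \citet[Lemma~A.6]{SW26}. The lower bound and its proof are those of \citet[Section~4]{CGH26}. We only put the two together, repeating the proofs for completeness.

\begin{theorem}\label{thm:gap}
For every $\bb$ and every ordinal mechanism $\M$, we have $\dist(\M^\circ,\bb)\leq1/\rho(\bb)\leq\dist(\M,\bb)$. Hence $\M^\circ$ has distortion gap $1$.
\end{theorem}

\begin{proof}
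Condition on the values and the ranking of agent $i$, and fix $g\in T_i$. For $j\neq i$, let $Z_j$ indicate that $g\in T_j$, and let $N=\sum_{j\neq i}Z_j$. Note that $Z_j$ has mean $x_j$ and is independent of $N-Z_j$. Summing over the choice of the last agent, and reading $0/0$ as $0$, we see that $i$ receives $g$ with probability
\begin{align*}
x_i\Pr[N=0]+\sum_{j\neq i}x_j\,\E\left[\frac1{1+N-Z_j}\right]
&=x_i\Pr[N=0]+\sum_{j\neq i}\E\left[\frac{Z_j}N\right]\\
&=x_i\Pr[N=0]+\Pr[N\geq1]=\rho(\bb).
\end{align*}
Lemma~\ref{lem:welfare} gives the upper bound.

For the lower bound, run $\M$ on independent uniform rankings. In expectation, $\rho(\bb)\,m$ items are somebody's favorite, so some agent $i$ receives at most $\rho(\bb)\,b_i$ of her favorites in expectation. Give this agent value $1$ for a uniformly random set of $b_i$ items, and let all other values be $0$. These distributions are UF and induce independent uniform rankings. They have $\OPT=b_i$ and $\E[\SW]\leq\rho(\bb)\,b_i$.
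\end{proof}

\section{Extensions and Open Problems}

Theorem~\ref{thm:main} also holds for the secretary version of RS, in which the agents arrive in uniformly random order and each survivor takes her available favorites. There, the first contender for an item is uniform among its contenders, so~\eqref{eq:q} is unchanged.

The constant $1/3$ in RS is the smallest for which the splitting lemma holds. If it is replaced by $\gamma$, then for $\bb=(2,1)$ the second agent receives her favorite with probability $2/3+\gamma/9$. This is less than $\rho_3=19/27$ whenever $\gamma<1/3$.

Mechanism $\M^\circ$ relies on a random order that is not uniform. When the order must be uniform, \citet{CGH26} place the best distortion gap between $4/3$ and $e/(e-1)$. Our arguments do not determine its value.

\begin{thebibliography}{9}

\bibitem[Anshelevich et~al.(2021)]{AFSV21}
E.~Anshelevich, A.~Filos-Ratsikas, N.~Shah, and A.~A. Voudouris.
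Distortion in social choice problems: The first 15 years and beyond.
In \emph{Proceedings of IJCAI}, 2021.

\bibitem[arXiv:2612.30915(2026)]{SW26}
\emph{An improved algorithm for the submodular welfare problem with demand queries}.
Preprint, arXiv:2612.30915, 2026.

\bibitem[Brubach et~al.(2021)]{BGMMS21}
B.~Brubach, N.~Grammel, W.~Ma, C.~MacRury, and A.~Srinivasan.
Improved guarantees for offline stochastic matching via new ordered contention resolution schemes.
arXiv:2106.06892, 2021 (revised version).

\bibitem[Caragiannis et~al.(2026)]{CGH26}
I.~Caragiannis, V.~Gkatzelis, and S.~Homrighausen.
The distortion of prior-independent $b$-matching mechanisms.
arXiv:2602.11404, 2026.

\bibitem[Chekuri et~al.(2014)]{CVZ14}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention resolution schemes.
\emph{SIAM Journal on Computing}, 43(6):1831--1879, 2014.

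\bibitem[Dughmi et~al.(2026)]{DLN26}
S.~Dughmi, V.~Livanos, and P.~Nuti.
Optimal contention resolution from samples.
arXiv:2611.08673, 2026.

\bibitem[Feige and Vondr\'ak(2010)]{FV10}
U.~Feige and J.~Vondr\'ak.
The submodular welfare problem with demand queries.
\emph{Theory of Computing}, 6:247--290, 2010.

\bibitem[Lee and Singla(2018)]{LS18}
E.~Lee and S.~Singla.
Optimal online contention resolution schemes via ex-ante prophet inequalities.
In \emph{Proceedings of ESA}, 2018. arXiv:1806.09251.

\bibitem[Procaccia and Rosenschein(2006)]{PR06}
A.~D. Procaccia and J.~S. Rosenschein.
The distortion of cardinal preferences in voting.
In \emph{Proceedings of the Workshop on Cooperative Information Agents}, 2006.

\end{thebibliography}

\end{document}
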